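\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.25cm]{geometry}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\begin{document}
\begin{frontmatter}
\title{Sharp bounds for rank-one tensor approximation\\
from left singular vectors of catalecticant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khouja, Khalil and Mourrain map a symmetric tensor to the Veronese manifold by
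means of the first left singular vector of a Hankel matrix. We determine by what
factor the error of such a method can exceed the best rank-one error, and how far
this factor can be reduced. The tensors are real or complex, of order $d\ge3$ and
dimension $n\ge2$.

For their map we find the worst-case factor up to absolute constants. It is of
order $2^{d/2}d^{-1/4}$ for binary forms. If the rank-one direction is chosen from
the first left singular vector of the orthonormally scaled catalecticant of degree
$(k,d-k)$, where $1\le k<d$, the best possible factor is of order $(d/k)^{1/4}$.
If all singular values and left singular vectors of this matrix may be used, the
best possible factor is
\[
\gamma\,d^{1/4}k^{-1/2}+O(1),\qquad
\gamma^2=\max_{s>0}\frac{1-e^{-s^2}}{2s},\qquad \gamma=0.5648\ldots,
\]
uniformly in $n,d,k$. The lower bound comes from pairs of real binary forms whose
catalecticants have the same Gram matrix. A filtered power iteration attains it up
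to the additive constant. The formula also holds for non-symmetric tensors. In
particular, at multilinear rank $(1,\dots,1)$ the quasi-optimality constant of the
truncated HOSVD is $\gamma d^{1/4}+O(1)$, in place of the classical bound
$\sqrt d$.
\end{abstract}

\begin{keyword}
symmetric tensor\sep rank-one approximation\sep Veronese manifold\sep
catalecticant\sep quasi-optimality\sep HOSVD
\MSC 15A69\sep 15A18\sep 41A17\sep 65F55
\end{keyword}
\end{frontmatter}

\section{Introduction}
Let $\K$ be $\R$ or $\C$. We identify a symmetric tensor in $(\K^n)^{\otimes d}$
with a form $\bp=\sum_{|\alpha|=d}\binom d\alpha p_\alpha\mathbf x^\alpha$. The
Frobenius norm then becomes the apolar norm, given by
$\|\bp\|^2=\sum\binom d\alpha|p_\alpha|^2$. The symmetric rank-one approximation
problem is
\begin{equation}\label{eq:dist}
\dist(\bp)=\min_{\lambda\in\K,\ u\in\K^n,\ \|u\|=1}\|\bp-\lambda u^{\otimes d}\|.
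\end{equation}
Iterative methods often use a cheap substitute for a minimizer, as an initial
point or to return to the rank-one manifold after a step. Such a substitute is
\emph{quasi-optimal with constant $C$} if its error is at most $C\dist(\bp)$ for
every $\bp$.

Khouja, Khalil and Mourrain \cite{KKM} take a first left singular vector $w$ of
the Hankel matrix
\begin{equation}\label{eq:hankel}
H_{\bp}=(p_{e_i+\beta})_{1\le i\le n,\ |\beta|=d-1}
\end{equation}
and project $\bp$ orthogonally on the line through
$w^{\otimes d}$.\footnote{We write the entries without complex conjugation, so
that $H_{u^{\otimes d}}$ has column space $\K u$, as used in \cite{KKM}.} They
prove that this gives a retraction on the Veronese manifold, and they build a
Riemannian Gauss--Newton method on it. Their analysis is local and gives no
quasi-optimality constant. We compute this constant, and then ask what can be
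gained by scaling the matrix, by raising its degree from $(1,d-1)$ to $(k,d-k)$,
and by keeping more singular vectors.

The closest classical method is the truncated Higher Order Singular Value
Decomposition (HOSVD), which is quasi-optimal with constant $\sqrt d$
\cite{DDV,Hack}. Fahrbach and Ghadiri \cite{FG} proved that $\sqrt d$ is sharp,
using symmetric tensors and multilinear rank $(2,\dots,2)$. We know of no earlier
improvement of the order $\sqrt d$ for the truncated HOSVD in rank one. Dominant
vectors of higher flattenings were used as initial points by Kofidis and Regalia
\cite{KR}.

In quantum information, Gram matrices of flattenings are called reduced density
matrices. Bakshi et al.\ \cite[Section 2]{Bakshi} observed that for large $d$ the
one-body reduced density matrices do not suffice to locate the closest product
state. Their example is a qualitative precursor of the case $k=1$ of our main
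lower bound. They also give algorithms that find a nearly closest product state
when access to the state is not restricted in this way.

\subsection{Contributions}
We consider rules that choose a rank-one direction from specified data, after
which $\bp$ is projected on that direction. The lower bounds assume no continuity,
equivariance or efficiency of the rule. For $n\ge2$, $d\ge3$, $1\le k<d$ and both
fields, we prove the following.
\begin{enumerate}
\item The constant of the map of \cite{KKM} lies between $K_{n,d}/15$ and
$10K_{n,d}$ (Theorem \ref{thm:hankel}), where
\begin{equation}\label{eq:kappa}
K_{n,d}=\kappa\Big(1+\frac dn\Big)^{1/4},\qquad
\kappa^2=n^{d-1}\Big/\binom{n+d-2}{d-1}.
\end{equation}
This number has order $2^{d/2}d^{-1/4}$ for $n=2$, and it tends to
$\sqrt{(d-1)!}$ as $n\to\infty$.
\item The best constant obtainable from the first left singular vector of the
orthonormally scaled catalecticant of degree $(k,d-k)$ is $\Theta((d/k)^{1/4})$
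(Theorem \ref{thm:top}).
\item The best constant obtainable from all its singular values and left singular
vectors is $\gamma d^{1/4}k^{-1/2}+O(1)$ (Theorem \ref{thm:main}). The same
formula holds for non-symmetric tensors, given these data for all flattenings with
$k$ row modes.
\end{enumerate}
The third statement is the main result. For $k=1$ it shows that scaling the
columns of \eqref{eq:hankel} reduces the constant to $\gamma d^{1/4}+O(1)$, and
that no other use of the resulting left singular data gains more than an additive
constant. A bounded constant requires $k$ proportional to $d$ if one singular
vector is kept. If all are kept, $k$ of order $\sqrt d$ is necessary and
sufficient.

These are worst-case statements over all tensors. They do not affect the local
retraction property proved in \cite{KKM}, and they do not restrict methods that
choose the direction from other information, such as right singular vectors.

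\subsection{Outline}
Section \ref{sec:prelim} defines the rules and relates their error to angles.
Section \ref{sec:hankel} treats the matrix \eqref{eq:hankel}, and Section
\ref{sec:top} treats the first singular vector in degree $k$. The main result is
proved in Section \ref{sec:main}, with the lower bound in Subsection
\ref{sec:lower} and the matching algorithm in Subsections \ref{sec:hosvd} and
\ref{sec:filter}.

\section{Notation and preliminaries}\label{sec:prelim}
Throughout, $n\ge2$, $d\ge3$ and $1\le k<d$. The constants in $O(\cdot)$ and
$\Theta(\cdot)$ are absolute. Inner products are conjugate-linear in the first
argument. For unit vectors, $\angle(u,v)=\arccos|\ip{u,v}|$. Both $\angle$ and
$\sin\angle$ are metrics on the set of lines. We write
$U=u_1\otimes\dots\otimes u_d$ and $W=w_1\otimes\dots\otimes w_d$ for products of
unit vectors, and $\pi_W(\bp)=\ip{W,\bp}W$.

Let $M_k(\bp)$ be the $n^k\times n^{d-k}$ flattening of $\bp$, and let
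$G_k(\bp)=M_k(\bp)M_k(\bp)^*$. If $\bp$ is symmetric, then in the orthonormal
monomial bases of the symmetric powers $M_k(\bp)$ is the \emph{scaled
catalecticant}
\[
\Big(\tbinom k\alpha^{1/2}\tbinom{d-k}\beta^{1/2}\,p_{\alpha+\beta}
\Big)_{|\alpha|=k,\ |\beta|=d-k}.
\]
Knowing $G_k(\bp)$ amounts to knowing the singular values and left singular
subspaces of this matrix. For an operator $A$ on the first $k$ modes,
\begin{equation}\label{eq:local}
\tr(AG_k(\bp))=\ip{\bp,(A\otimes I)\bp}.
\end{equation}

\begin{definition}
A \emph{rule} assigns a unit rank-one tensor $W$ over $\K$ to data extracted from
$\bp$. Its \emph{constant} is the least $C\in[1,\infty]$ such that
$\|\bp-\pi_W(\bp)\|\le C\dist(\bp)$ for all $\bp\ne0$. In the \emph{symmetric
setting}, $\bp$ is symmetric, $W=w^{\otimes d}$, and $\dist$ is given by
\eqref{eq:dist}. In the \emph{general setting}, $\bp$ and $W$ need not be
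symmetric, and $\dist$ is the distance to all rank-one tensors. The infimum of the
constants is denoted by
\begin{itemize}
\item $C_{\rm top}(n,d,k)$ in the symmetric setting, if the data is the line of a
first left singular vector of $M_k(\bp)$;
\item $C_{\rm sym}(n,d,k)$ in the symmetric setting, if the data is $G_k(\bp)$;
\item $C_{\rm gen}(n,d,k)$ in the general setting, if the data are the Gram
matrices of all $\binom dk$ flattenings with $k$ row modes.
\end{itemize}
\end{definition}
All results hold however ties between singular values are broken.

For upper bounds we multiply $\bp$ by a scalar so that
\begin{equation}\label{eq:normal}
\bp=\lambda U+\br,\qquad \|\bp\|=1,\qquad
\|\br\|^2=\dist(\bp)^2=\varepsilon,\qquad \lambda=\sqrt{1-\varepsilon}>0,
\end{equation}
with $U=u^{\otimes d}$ in the symmetric setting. By stationarity, $\br$ is
orthogonal to $U$ and to every tensor obtained from $U$ by changing one factor. In
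the symmetric setting this uses the symmetry of $\br$. The \emph{error ratio}
$\|\bp-\pi_W(\bp)\|/\dist(\bp)$ never exceeds $\varepsilon^{-1/2}$. Each rule that
we analyze is exact for $\varepsilon=0$, so we assume $\varepsilon>0$.

Put $\varphi(s)=(1-e^{-s^2})^{1/2}$ and
$\gamma=\max_{s>0}\varphi(s)/\sqrt{2s}=0.5648\ldots$, and let $s_*\approx1.12$
attain the maximum.

\begin{lemma}\label{lem:angle}
Let $t_i=\tan\angle(u_i,w_i)$ and $\tau=(\sum_it_i^2)^{1/2}$.
\begin{enumerate}
\item Under \eqref{eq:normal},
$\|\bp-\pi_W(\bp)\|\le\lambda\sin\angle(U,W)+\sqrt\varepsilon
\le\lambda\varphi(\tau)+\sqrt\varepsilon$.
\item If moreover $\tau\le a\varepsilon+b\sqrt\varepsilon$ with $a,b\ge0$, the
error ratio is at most $\gamma\sqrt{2a}+b+1$.
\item If a rule returns $W$ on a tensor $\bq$ with $\|\bq-U\|\le\rho$, where $U$ is
any unit rank-one tensor of the setting, then its constant is at least
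$\rho^{-1}\sin\angle(U,W)-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $I-\pi_W$ is a contraction, and $\|U-\pi_W(U)\|=\sin\angle(U,W)$. Also
$\cos^2\angle(U,W)=\prod(1+t_i^2)^{-1}\ge e^{-\tau^2}$. This gives 1 and 3. The
inequality $1-e^{-x}\ge xe^{-2x}$ gives $0\le\varphi'\le1$. Hence
$\varphi(\tau)\le\varphi(a\varepsilon)+b\sqrt\varepsilon
\le(\gamma\sqrt{2a}+b)\sqrt\varepsilon$, which proves 2.
\end{proof}

Given $W$, let $P_i$ be the orthogonal projector on $w_i^\perp$, acting in mode
$i$. Every tensor has an orthogonal decomposition $\bq=\sum_J\bq_J$ over the
subsets $J\subset\{1,\dots,d\}$, where
$\bq_J=\prod_{i\in J}P_i\prod_{i\notin J}(I-P_i)\,\bq$. The component of
\emph{level} $m$ is $\bq_{(m)}=\sum_{|J|=m}\bq_J$. The operator $N=\sum_iP_i$ acts
on level $m$ as multiplication by $m$.

\section{The unscaled Hankel matrix}\label{sec:hankel}
The matrix \eqref{eq:hankel} has norm $1$ at $e_1^{\otimes d}$, but only
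$1/\kappa$ at the $d$th power of $(1,\dots,1)/\sqrt n$. This imbalance accounts for
most of the loss.

\begin{theorem}\label{thm:hankel}
In the symmetric setting, consider the rule that returns $w^{\otimes d}$ for a
first left singular vector $w$ of $H_\bp$. Its constant lies between $K_{n,d}/15$
and $10K_{n,d}$, with $K_{n,d}$ as in \eqref{eq:kappa}.
\end{theorem}

\begin{lemma}\label{lem:mu}
For a unit vector $u$, let $y=(u^\beta)_{|\beta|=d-1}$, $\mu=\|y\|$ and
$a=\max_i|u_i|^2$. Then
\[
\frac1\mu\le\kappa,\qquad
\frac a{\mu^2}\le\kappa^2\Big(\frac1n+\frac1{d-1}\Big),\qquad
\frac{\sqrt d\,a^{(d-1)/2}}{\mu^2}\le2\kappa .
\]
\end{lemma}
\begin{proof}
Let $h_j=\sum_{|\beta|=j}|u^\beta|^2$ and $c_j=\binom{n+j-1}jn^{-j}$, so that
$c_{d-1}=\kappa^{-2}$. If $X$ is uniform on the standard simplex of $\R^n$,
Dirichlet's integral gives
$h_j=\binom{n+j-1}j\,\mathbb E(\sum_i|u_i|^2X_i)^j$. Jensen's inequality yields
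$h_j\ge c_j$. Since $h_{j+1}\ge ah_j$, we obtain
\[
\mu^2\ge a^{d-1-j}c_j\qquad(0\le j\le d-1).
\]
The cases $j=d-1$ and $j=d-2$ give the first two claims. For the third, take
$j=\lfloor(d-1)/2\rfloor$ and $j'=d-1-j$. Then $\mu^4\ge a^{d-1}c_jc_{j'}$, and
\[
\frac{c_jc_{j'}}{c_{d-1}}=\prod_{i=1}^{n-1}\frac{(1+j/i)(1+j'/i)}{1+(j+j')/i}
\ge\frac{(1+j)(1+j')}d\ge\frac d4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hankel}]
\emph{Upper bound.} Use \eqref{eq:normal}. We may assume
$\sqrt\varepsilon\le1/(8\kappa)$, so that
$\sqrt\varepsilon\le\min(1,\mu)/8$. We have $H_\bp=\lambda uy^t+H_\br$.

If $\alpha$ has $s$ non-zero entries, the coefficient $r_\alpha$ occurs $s$ times
in $H_\br$. Moreover $\binom d\alpha\ge s$, and $\binom d\alpha\ge ds/2$ when
$s\ge2$. Thus $\|H_\br\|\le\sqrt\varepsilon$, and the entries with $s\ge2$ form a
matrix of norm at most $\sqrt{2\varepsilon/d}$. The entries with $s=1$ are in the
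positions $(i,(d-1)e_i)$. Consequently
\[
\|H_\br\bar y\|\le\sqrt\varepsilon\big(a^{(d-1)/2}+\mu\sqrt{2/d}\big),\qquad
\|H_\br H_\br^*u\|\le\varepsilon\big(\sqrt a+\sqrt{2/d}\big).
\]
Let $B=H_\bp H_\bp^*$, let $\sigma$ be its largest eigenvalue, and let
$P=I-uu^*$. Then $\sigma\ge(\lambda\mu-\sqrt\varepsilon)^2$ and
$\|PBP\|\le\varepsilon$, so $\sigma-\|PBP\|\ge\mu^2/2$. The eigenvector equation
reads $(\sigma I-PBP)Pw=\ip{u,w}PBu$, where
$PBu=PH_\br(\lambda\bar y+H_\br^*u)$. With Lemma \ref{lem:mu} this gives
\[
\tau=\sqrt d\tan\angle(u,w)\le\frac{2\sqrt d}{\mu^2}\|PBu\|
\le6K_{n,d}^2\,\varepsilon+7\kappa\sqrt\varepsilon .
\]
By Lemma \ref{lem:angle}, the error ratio is at most
$\gamma\sqrt{12}\,K_{n,d}+7\kappa+1\le10K_{n,d}$.

\emph{Lower bound.} Let $u=(1,\dots,1)/\sqrt n$, $b=\min(1,(n/d)^{1/4})$ and
$\bp=u^{\otimes d}+(b/\kappa)e_1^{\otimes d}$. With
$c=\kappa n^{-(d-1)/2}\in(0,1)$,
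\[
B':=\kappa^2H_\bp H_\bp^*=uu^t+b^2e_1e_1^t+bc\,(ue_1^t+e_1u^t),\qquad\|B'\|\le4 .
\]
We claim that $\theta=\angle(u,w)$ satisfies $\sin^2\theta\ge1/(32d)$. If $b=1$,
then $w$ is parallel to $u+e_1$ and $\sin^2\theta=(1-n^{-1/2})/2$, which suffices.
Otherwise, complete $u$ to an orthonormal basis $u,z$ of the span of $u$ and
$e_1$. Diagonalizing $B'$ on this plane gives
\[
4\sin\theta\ge|\ip{z,B'u}|\ge b^2\frac{\sqrt{n-1}}n\ge\frac1{\sqrt{2d}},
\]
as claimed. Hence
$\sin\angle(u^{\otimes d},w^{\otimes d})\ge(1-e^{-1/32})^{1/2}>1/6$. By Lemma
\ref{lem:angle}, the constant is at least
$\max(1,\kappa/(6b)-1)\ge\kappa/(12b)\ge K_{n,d}/15$.
\end{proof}

\section{The first singular vector of a scaled catalecticant}\label{sec:top}
We now scale the matrix and allow any degree, but still keep a single singular
vector.

\begin{theorem}\label{thm:top}
$C_{\rm top}(n,d,k)=\Theta\big((d/k)^{1/4}\big)$.
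\end{theorem}
\begin{proof}
\emph{Upper bound.} Given a first left singular vector $y$, return
$w^{\otimes d}$, where $w$ maximizes $|\ip{w^{\otimes k},y}|$. Use
\eqref{eq:normal}. We may assume $\varepsilon\le1/2$. Put $Y=u^{\otimes k}$ and
$f=M_k(\br)\bar u^{\otimes(d-k)}$. Then $f\perp Y$ and
\[
G_k(\bp)=\lambda^2YY^*+E,\qquad E=\lambda(Yf^*+fY^*)+G_k(\br).
\]
Decompose $\br$ with respect to $U$. By symmetry $\|\br_J\|$ depends only on
$|J|$, so
\[
\|f\|^2=\sum_{J\subset\{1,\dots,k\}}\|\br_J\|^2
=\sum_{m=1}^k\frac{\binom km}{\binom dm}\|\br_{(m)}\|^2\le\frac{k\varepsilon}d .
\]
Thus $\|E\|\le\eta:=\varepsilon+\sqrt{k\varepsilon/d}$. Comparing the Rayleigh
quotients of $y$ and $Y$ gives
\[
\lambda^2\sin^2\angle(y,Y)\le\tr\big(E(yy^*-YY^*)\big)\le2\eta\sin\angle(y,Y).
\]
So $\sin\angle(y,Y)\le4\eta$, and $\sin\angle(w^{\otimes k},Y)\le8\eta$ by the
choice of $w$. Since $1-x^{d/k}\le(d/k)(1-x)$ on $[0,1]$,
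\[
\sin\angle(w^{\otimes d},U)
\le\min\big(1,\ 8\varepsilon\sqrt{d/k}+8\sqrt\varepsilon\big)
\le\big(\sqrt8\,(d/k)^{1/4}+8\big)\sqrt\varepsilon .
\]
The error ratio is therefore at most $3(d/k)^{1/4}+9$.

\emph{Lower bound.} Since every constant is at least $1$, we may assume that
$m=\lfloor d/(4k)\rfloor$ exceeds a large absolute constant. We construct a real
binary form close to $(x_1+x_2/\sqrt d)^d$ whose first left singular vector is
exactly $e_1^{\otimes k}$.

Put $D=d-k$, $\varrho=\sqrt{m/(d-m)}$ and $Z=\binom dm\varrho^{2m}$. The sequence
$\binom ds\varrho^{2s}$ is largest at $s=m$, and $Z\ge m^m/m!\ge2^{m-1}$. The
numbers $\omega_s=\binom Ds\varrho^{2s}/Z$ satisfy $\omega_s\le1$ and
$\omega_m=\binom Dm/\binom dm\ge1-km/d\ge3/4$. Consider real sequences $b$
supported on $\{m,\dots,m+k\}$ with
\begin{equation}\label{eq:ball}
b_m=6m^{-1/4},\qquad\sum_{j=1}^k|b_{m+j}|\le2m^{-1/4},
\end{equation}
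and set
\[
\bp=\sum_{s=0}^d\binom dsp_s\,x_1^{d-s}x_2^s,\qquad
p_s=d^{-s/2}+Z^{-1/2}\varrho^sb_s .
\]
Then $\|\bp-(x_1+x_2/\sqrt d)^d\|\le\|b\|_2\le8m^{-1/4}$. The vector
$e_1^{\otimes k}$ is an eigenvector of $G_k(\bp)$ if and only if
\[
Q_j(b):=\varrho^{-j}\sum_{s=0}^D\binom Dsp_sp_{s+j}=0\qquad(1\le j\le k).
\]
With $\sigma=1/(\varrho\sqrt d)\in[\frac12m^{-1/2},m^{-1/2}]$, expansion gives
\[
Q_j(b)=\sigma^j\Big(1+\frac1d\Big)^D
+Z^{-1/2}\sum_s\binom Ds\Big(\frac\varrho{\sqrt d}\Big)^s(b_{s+j}+\sigma^jb_s)
+\sum_s\omega_sb_sb_{s+j}.
\]
We bound these terms in $\ell^1$ norm with respect to $j$, for large $m$. The first
contributes at most $3m^{-1/2}$. The second contributes at most
$2Z^{-1/2}e^{2\sqrt m}\|b\|_1\le m^{-1/2}$. The third, without its summand $s=m$,
contributes at most $4m^{-1/2}$. Hence
\[
Q_j(b)=\omega_mb_mb_{m+j}+R_j(b),\qquad\sum_j|R_j(b)|\le8m^{-1/2}.
\]
As $\omega_mb_m\ge\frac92m^{-1/4}$, the continuous map that replaces each
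$b_{m+j}$ by $-R_j(b)/(\omega_mb_m)$ preserves the compact convex set
\eqref{eq:ball}. Brouwer's theorem gives a fixed point, at which all $Q_j$ vanish.

The corresponding eigenvalue is at least $((1+1/d)^{D/2}-8m^{-1/4})^2$, whereas
$\tr G_k(\bp)\le((1+1/d)^{d/2}+8m^{-1/4})^2$. For large $m$ this eigenvalue exceeds
half the trace, so it is simple and the largest. Thus $\bp$ and $x_1^d$ supply the
same data. A rule with finite constant is exact on $x_1^d$, so it returns the line
of $e_1^{\otimes d}$. Its error on $\bp$ is then at least $\sqrt d\,p_1=1$, and its
constant is at least $m^{1/4}/8$.
\end{proof}

\section{All singular values and left singular vectors}\label{sec:main}
In this section we put $L=\sqrt d/k$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, for $\K=\R$ or $\C$ and all
$n\ge2$, $d\ge3$, $1\le k<d$,
\[
\Big|C_{\rm sym}(n,d,k)-\gamma\frac{d^{1/4}}{\sqrt k}\Big|\le C_0,\qquad
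\Big|C_{\rm gen}(n,d,k)-\gamma\frac{d^{1/4}}{\sqrt k}\Big|\le C_0 .
\]
\end{theorem}

\subsection{Binary forms with the same Gram matrix}\label{sec:lower}
We start from two powers $u^{\otimes d}$ and $v^{\otimes d}$ and perturb them until
their Gram matrices agree. Matching low-degree moments is a familiar route to lower
bounds in robust statistics; see for instance \cite{ADKL}. Here the Gram matrix is
quadratic in the perturbation, so cross terms must be cancelled as well.

Let $\mathcal A$ be the real vector space of Hermitian operators on the symmetric
subspace of $(\C^2)^{\otimes k}$, extended by zero on its complement. For
$A\in\mathcal A$ and a unit vector $x\in\C^2$, put
\[
f_A(x)=\ip{x^{\otimes k},Ax^{\otimes k}},\qquad |A|=\max_{\|x\|=1}|f_A(x)| .
\]

\begin{lemma}\label{lem:symbol}
For unit vectors $x,y\in\C^2$ with $\theta=\angle(x,y)$,
\[
|f_A(x)-f_A(y)|\le2k\theta|A|,\qquad
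|\ip{x^{\otimes k},Ay^{\otimes k}}|\le(1+\sin\theta)^k|A| .
\]
\end{lemma}
\begin{proof}
For a unit vector $z\perp x$, the function $t\mapsto f_A(x\cos t+z\sin t)$ is a
trigonometric polynomial of degree at most $2k$, bounded by $|A|$. By Bernstein's
inequality its derivative is bounded by $2k|A|$. This gives the first claim.

For the second, change phases and the orthonormal basis so that
$x=\alpha e_1+\beta e_2$ and $y=\beta e_1+\alpha e_2$, with
$\alpha\ge\beta\ge0$ and $2\alpha^2=1+\sin\theta$. The function
\[
\Psi(\zeta)=\ip{(e_1+\bar\zeta e_2)^{\otimes k},A(\zeta e_1+e_2)^{\otimes k}}
\]
is a polynomial in $\zeta$. On the unit circle
$\zeta e_1+e_2=\zeta(e_1+\bar\zeta e_2)$, so $|\Psi|\le2^k|A|$ there. The maximum
principle gives
$|\ip{x^{\otimes k},Ay^{\otimes k}}|=\alpha^{2k}|\Psi(\beta/\alpha)|
\le(2\alpha^2)^k|A|$.
\end{proof}

\begin{proposition}\label{prop:pair}
Let $L$ exceed a large absolute constant, and let $u,v\in\R^2$ be unit vectors with
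$\angle(u,v)=2s_*/\sqrt d$. There are real binary forms $\bp,\bq$ of degree $d$
such that $G_k(\bp)=G_k(\bq)$ and
\[
\max\big(\|\bp-u^{\otimes d}\|^2,\ \|\bq-v^{\otimes d}\|^2\big)
\le\frac{2s_*}L\big(1+O(L^{-1/2})\big).
\]
\end{proposition}
\begin{proof}
\emph{Step 1: a net.} With the metric $\angle$, the complex projective line is a
round sphere of radius $1/2$. The real points form an equator, and conjugation is
the reflection in it. Put $\delta=\sqrt{L/d}=1/(k\sqrt L)$. In one hemisphere,
take a maximal $\delta$-separated set among the points at distance at least
$\delta$ from the equator. Choose unit representatives and add their conjugates, to
obtain a finite set $X$.

The set $X$ is $\delta$-separated and has distance at least $\delta$ from $u$ and
$v$. Every point of the sphere is within $2\delta$ of $X$, so Lemma
\ref{lem:symbol} gives
\begin{equation}\label{eq:norming}
|A|\le(1-4L^{-1/2})^{-1}\max_{x\in X}|f_A(x)| .
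\end{equation}
For $L\ge4$ we have $k\le d/4$ and $k\le d\delta/8$. If
$\theta=\angle(x,y)\ge\delta$, the same lemma and
$\cos\theta\le e^{-\theta^2/2}$ yield
\[
|\ip{x^{\otimes d},(A\otimes I)y^{\otimes d}}|
\le e^{-(d-k)\theta^2/2+k\theta}|A|\le e^{-d\theta^2/4}|A| .
\]
A ball of radius $(j+1)\delta$, $j\ge1$, contains $O(j^2)$ points of $X$. Since
$d\delta^2=L$, for every $x\in X\cup\{u,v\}$ we get
\begin{equation}\label{eq:cross}
\sum_{y\in X\setminus\{x\}}|\ip{x^{\otimes d},(A\otimes I)y^{\otimes d}}|
\le\eta|A|,\qquad\eta=O(e^{-L/4}).
\end{equation}

\emph{Step 2: the forms.} Put
\[
R=\frac{4s_*/L+5\eta}{1-4L^{-1/2}}=\frac{4s_*}L\big(1+O(L^{-1/2})\big)\le1,
\]
and let
$\mathcal B=\{\mu\in\R^X:\ \mu_{\bar x}=\mu_x,\ \|\mu\|_1\le R\}$. For
$\mu\in\mathcal B$, with positive and negative parts $\mu^+$ and $\mu^-$, define
the real forms
\[
\bp_\mu=u^{\otimes d}+\sum_{x\in X}\sqrt{\mu_x^+}\,x^{\otimes d},\qquad
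\bq_\mu=v^{\otimes d}+\sum_{x\in X}\sqrt{\mu_x^-}\,x^{\otimes d}.
\]
By \eqref{eq:local},
\begin{equation}\label{eq:diff}
\tr\big(A(G_k(\bp_\mu)-G_k(\bq_\mu))\big)
=f_A(u)-f_A(v)+\sum_{x\in X}\mu_xf_A(x)+E_\mu(A),
\end{equation}
where $E_\mu$ collects the cross terms. It is a real linear functional on
$\mathcal A$ and is continuous in $\mu$. By \eqref{eq:cross}, the cross terms
involving $u$ or $v$ contribute at most $4\eta|A|$. Using
$\sqrt{ab}\le(a+b)/2$, the others contribute at most $\eta\|\mu\|_1|A|$. Hence
$|E_\mu(A)|\le5\eta|A|$.

\emph{Step 3: exact cancellation.} Let $\Phi(\mu)$ be the set of
$\nu\in\mathcal B$ such that
\begin{equation}\label{eq:rep}
\sum_{x\in X}\nu_xf_A(x)=f_A(v)-f_A(u)-E_\mu(A)\qquad\text{for all }A\in\mathcal A .
\end{equation}
By Lemma \ref{lem:symbol} and \eqref{eq:norming}, the right side has modulus at
most $R\max_X|f_A|$. The Hahn--Banach theorem in $\ell^\infty(X)$ therefore gives a
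solution $\nu\in\R^X$ with $\|\nu\|_1\le R$.

Entrywise conjugation satisfies $f_{\bar A}(x)=f_A(\bar x)$. Since $u$, $v$,
$\bp_\mu$ and $\bq_\mu$ are real, \eqref{eq:diff} shows that the right side of
\eqref{eq:rep} is unchanged under $A\mapsto\bar A$. So
$(\nu_x+\nu_{\bar x})/2$ is also a solution, and $\Phi(\mu)$ is not empty.

The correspondence $\Phi$ on the compact convex set $\mathcal B$ has non-empty
convex values and a closed graph. By Kakutani's theorem \cite{Kak} there is
$\mu\in\Phi(\mu)$. For this $\mu$, the expression \eqref{eq:diff} vanishes on
$\mathcal A$. Both Gram matrices belong to $\mathcal A$, so they are equal.

\emph{Step 4: the size of the perturbations.} Take for $A$ the projector on the
symmetric subspace, so that $f_A=1$. Then \eqref{eq:rep} gives
$|\sum_x\mu_x|\le5\eta$, whence $\|\mu^\pm\|_1\le(R+5\eta)/2$. By \eqref{eq:cross},
$\|\bp_\mu-u^{\otimes d}\|^2\le(1+\eta)\|\mu^+\|_1$, and likewise for $\bq_\mu$.
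\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
For bounded $L$ there is nothing to prove. Otherwise, regard the forms of
Proposition \ref{prop:pair} as elements of $(\K^n)^{\otimes d}$. In both settings
they supply the same data, so a rule returns the same $W$ for them. Let
$a_i=\angle(w_i,u)$ and $b_i=\angle(w_i,v)$. Since $a_i+b_i\ge2s_*/\sqrt d$,
\[
|\ip{W,u^{\otimes d}}|\,|\ip{W,v^{\otimes d}}|
\le\exp\Big(-\frac12\sum_i(a_i^2+b_i^2)\Big)\le e^{-s_*^2}.
\]
Thus $\sin\angle(U,W)\ge\varphi(s_*)=\gamma\sqrt{2s_*}$ for $U=u^{\otimes d}$ or for
$U=v^{\otimes d}$. By Lemma \ref{lem:angle}, the constant of the rule is at least
$\gamma\sqrt L\,(1-O(L^{-1/2}))-1=\gamma\sqrt L-O(1)$.
\end{proof}

\subsection{The initial point}\label{sec:hosvd}
The rank-one truncated HOSVD takes for $w_i$ a first left singular vector of the
flattening with row mode $i$. For symmetric tensors we take the same vector in all
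modes. The result is the map of \cite{KKM} with column $\beta$ of
\eqref{eq:hankel} multiplied by $\binom{d-1}\beta^{1/2}$.

\begin{proposition}\label{prop:hosvd}
In both settings, the rank-one truncated HOSVD has constant at most
$\gamma d^{1/4}+1.1$. If $\varepsilon\le1/3$ in \eqref{eq:normal}, then
$\tan\angle(u_i,w_i)\le\varepsilon$ for all $i$.
\end{proposition}
\begin{proof}
Suppose $\varepsilon\le1/3$. Fix a mode, drop its index, and put
$\theta=\angle(u,w)$ and $t=\tan\theta$. By stationarity, the Gram matrix of this
mode is $G=\lambda^2uu^*+E$, with $E\succeq0$ and $\tr E=\varepsilon$. From
$\ip{w,Gw}\ge\ip{u,Gu}$ we get
$\lambda^2\sin^2\theta\le\varepsilon\sin\theta$. So $\sin\theta\le1/2$ and
$1+t^2\le4/3$.

If $\theta>0$, let $z\perp w$ be a unit vector in the span of $u$ and $w$. Then
$\ip{z,Gw}=0$, so
$\lambda^2\sin\theta\cos\theta=|\ip{z,Ew}|\le\varepsilon/2$. This means
$t\le\varepsilon(1+t^2)/(2\lambda^2)$. It follows first that $t\le\varepsilon$, and
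then that $t\le\varepsilon(1+\varepsilon^2)/(2\lambda^2)$.

To bound the constant, we may assume
$\varepsilon^{-1/2}\ge\gamma d^{1/4}+1.1>\sqrt3$. Lemma \ref{lem:angle} and
$\varphi(\tau)\le\gamma\sqrt{2\tau}$ then bound the error ratio by
\[
\gamma d^{1/4}\sqrt{1+\varepsilon^2}+1
\le\gamma d^{1/4}+\tfrac12\varepsilon^{3/2}+1\le\gamma d^{1/4}+1.1 .\qedhere
\]
\end{proof}

This bound is smaller than $\sqrt d$ for every $d\ge4$. Together with the lower
bound for $k=1$, it shows that the constant of the rank-one truncated HOSVD is
$\gamma d^{1/4}+O(1)$.

\subsection{A filtered power iteration}\label{sec:filter}
A step of the power method moves each $w_i$ by an amount of order $\varepsilon$ in
response to the residual. We insert a polynomial in the level operator $N$ that
reduces this response by a factor $\ell$ and nearly preserves the response to $U$.
Chebyshev polynomials in the level, and the scale $\sqrt d$, are familiar from the
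approximate degree of Boolean functions \cite{NS}.

Fix $W$. For $h=(h_1,\dots,h_d)$ with $h_i\perp w_i$, let $S_h$ be the sum over $i$
of the operators $w_ih_i^*$ acting in mode $i$. It lowers the level by one. For
$n=2$ the next estimate is the occupation bound for hard-core bosons of
\cite{TVS}. We include a proof for all $n$.

\begin{lemma}\label{lem:lower}
If $\sum_i\|h_i\|^2=1$ and $\bq$ has level $m+1$, then
\[
\|S_h\bq\|^2\le\frac{(m+1)(d-m)}d\|\bq\|^2 .
\]
\end{lemma}
\begin{proof}
For $|J|=m$ we have
$\|(S_h\bq)_J\|\le\sum_{i\notin J}\|h_i\|\,\|\bq_{J\cup\{i\}}\|$. Put
$\omega_J=\sum_{i\in J}\|h_i\|^2$. By Cauchy--Schwarz, the square of this sum is at
most each of
\[
(1-\omega_J)\sum_{i\notin J}\|\bq_{J\cup\{i\}}\|^2,\qquad
(d-m)\sum_{i\notin J}\|h_i\|^2\|\bq_{J\cup\{i\}}\|^2 .
\]
Summing over $J$ shows that $\|S_h\bq\|^2$ is at most each of
\[
\sum_{|J'|=m+1}(m+1-m\omega_{J'})\|\bq_{J'}\|^2,\qquad
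\sum_{|J'|=m+1}(d-m)\,\omega_{J'}\|\bq_{J'}\|^2 .
\]
Average these two bounds with weights $(d-m)/d$ and $m/d$.
\end{proof}

For $\ell\ge1$ and $0\le m\le d-1$, define
\[
g_\ell(m)=\frac{\sin\ell\xi}{\ell\sin\xi},\qquad\text{where }\
\sin^2\frac\xi2=\frac{m+1}{d+1},\quad0<\xi<\pi .
\]
This is a polynomial of degree $\ell-1$ in $\cos\xi$, hence in $m$. It is the mean
of $\cos j\xi$ over $j=\ell-1,\ell-3,\dots,1-\ell$. Since
$1-\cos j\xi\le2j^2\sin^2(\xi/2)$ and $\sin\xi=2\sqrt{(m+1)(d-m)}/(d+1)$, we have
\begin{equation}\label{eq:g}
|g_\ell(m)|\le1,\qquad
1-g_\ell(m)\le\frac{2\ell^2(m+1)}d,\qquad
|g_\ell(m)|\sqrt{(m+1)(d-m)}\le\frac{d+1}{2\ell}.
\end{equation}

\begin{definition}
The \emph{step of degree $\ell$} replaces all $w_i$ simultaneously by
$w_i^+=(w_i+F_i)/\|w_i+F_i\|$, where the vectors $F_i\perp w_i$ are determined by
\[
\sum_i\ip{h_i,F_i}=\|\bp\|^{-2}\ip{\bp,g_\ell(N)S_h\bp}\qquad\text{for all }h .
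\]
\end{definition}
The operator $g_\ell(N)S_h$ is a sum of operators that each act on at most $\ell$
modes. By \eqref{eq:local}, a step of degree $\ell\le k$ uses only the permitted
Gram matrices. It preserves reality. It also preserves the equality
$w_1=\dots=w_d$ when $\bp$ is symmetric.

\begin{lemma}\label{lem:step}
Assume \eqref{eq:normal}, and suppose that the numbers $t_i$ and $\tau$ of Lemma
\ref{lem:angle} are finite. Put
$\chi=\varepsilon+\max_it_i^2+2\ell^2(1+\tau^2)/d$. After a step of degree $\ell$
we have $\sin\angle(u_i,w_i^+)\le\Delta_i$, where
\[
\Delta_i\le3\sqrt\varepsilon+\chi t_i,\qquad
\Big(\sum_i\Delta_i^2\Big)^{1/2}
\le\frac{\varepsilon\sqrt d}{2\ell}+2\sqrt\varepsilon+(\chi+2\sqrt\varepsilon)\tau .
\]
\end{lemma}
\begin{proof}
Up to a phase, $u_i=w_i\cos\theta_i+z_i\sin\theta_i$ with a unit vector
$z_i\perp w_i$. Put $\Delta_i=\|F_i-t_iz_i\|$. The vector $w_i+t_iz_i$ is parallel
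to $u_i$ and has norm at least $1$, so $\sin\angle(u_i,w_i^+)\le\Delta_i$.

Let $\sum\|h_i\|^2=1$ and $B=g_\ell(N)S_h$. We expand $\ip{\bp,B\bp}$ using
$\bp=\lambda U+\br$. The main term is
\[
\lambda^2\ip{U,BU}=\sum_ic_it_i\ip{h_i,z_i},\qquad
c_i=\lambda^2\cos^2\theta_i\ \mathbb E\,g_\ell(Y_i),
\]
where $Y_i$ is a sum of independent Bernoulli variables with means
$\sin^2\theta_j$, $j\ne i$. Since $\mathbb EY_i\le\tau^2$, the inequalities
\eqref{eq:g} give $0\le1-c_i\le\chi$.

By Lemma \ref{lem:lower} and \eqref{eq:g}, $\|B\|\le(d+1)/(2\ell\sqrt d)$. Hence
\[
|\ip{\br,B\br}|\le\frac{\varepsilon\sqrt d}{2\ell}+\sqrt\varepsilon .
\]
On level $m+1$, the operator $B$ also has norm at most $\sqrt{m+1}$. As
$\sum_mm\|U_{(m)}\|^2=\sum_i\sin^2\theta_i\le\tau^2$, Cauchy--Schwarz over the
levels gives
\[
|\ip{U,B\br}|\le\sqrt\varepsilon\,(1+\tau),\qquad
|\ip{\br,BU}|\le\sqrt\varepsilon\,\tau .
\]
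Adding these estimates and maximizing over $h$ proves the second bound. If only
$h_i$ is non-zero, then $\|B\|\le1$, and the three terms containing $\br$ total at
most $3\sqrt\varepsilon$. This proves the first bound.
\end{proof}

The algorithm starts from the truncated HOSVD, with $\ell=1$. While $\ell<k$, it
replaces $\ell$ by $\min(2\ell,k)$ and performs one step of degree $\ell$. It thus
takes $\lceil\log_2k\rceil$ steps.

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Proposition \ref{prop:hosvd} covers $k=1$. Let $k\ge2$, and suppose first that
$L\ge L_0$, a large absolute constant. We may assume
$\varepsilon^{-1/2}\ge\gamma\sqrt L$, so that $\varepsilon\le4/L$. We show that
after the stage of degree $\ell$,
\begin{equation}\label{eq:inv}
\max_it_i\le4\sqrt\varepsilon,\qquad
\tau\le\rho(\ell):=\frac{\varepsilon\sqrt d}\ell+4\sqrt\varepsilon .
\end{equation}
For $\ell=1$ this follows from Proposition \ref{prop:hosvd}.

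The degree at most doubles at each stage, so before a step of degree $\ell$ we have
$\tau\le2\rho(\ell)$. Since $\ell/\sqrt d\le1/L$, it follows that
$\ell\tau/\sqrt d=O(1/L)$ and $\chi=O(1/L)$. Lemma \ref{lem:step} gives
\[
\Delta_i\le\big(3+O(1/L)\big)\sqrt\varepsilon,\qquad
\Big(\sum_i\Delta_i^2\Big)^{1/2}\le\Big(\frac12+O(L^{-1/2})\Big)\rho(\ell).
\]
The new tangents are at most
$\Delta_i(1-\Delta_i^2)^{-1/2}=\Delta_i(1+O(1/L))$. The implied constants do not
depend on the stage, so \eqref{eq:inv} is preserved if $L_0$ is large enough.

At the last step $\ell=k$, and the same estimate gives
\[
\tau\le\Big(\frac12+O(L^{-1/2})\Big)(\varepsilon L+4\sqrt\varepsilon)
=\frac{\varepsilon L}2+O(\sqrt\varepsilon),
\]
because $\varepsilon\sqrt L\le2\sqrt\varepsilon$. By Lemma \ref{lem:angle}, the
error ratio is at most $\gamma\sqrt L+O(1)$.

If $L<L_0$, run the algorithm with
$k'=\max(1,\lfloor\sqrt d/L_0\rfloor)\le k$ in place of $k$. Either $k'=1$ or
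$\sqrt d/k'\ge L_0$, so one of the cases above applies. Since
$\sqrt d/k'\le2L_0$, the resulting constant is $O(1)$.
\end{proof}

\section{Conclusion}
On arbitrary inputs, the rank-one map of \cite{KKM} can lose a factor exponential
in $d$. Scaling the columns of its Hankel matrix reduces the loss to
$\gamma d^{1/4}+O(1)$, which is optimal for the left singular data of the scaled
matrix. In degree $k$, the first singular vector gives $\Theta((d/k)^{1/4})$, and
the whole Gram matrix gives $\gamma d^{1/4}k^{-1/2}+O(1)$. Real binary forms
suffice for both of these lower bounds.

We have not determined the leading constant in Theorem \ref{thm:top} for $k\ge2$.
The value of $C_{\rm sym}(n,d,k)$ when $k/\sqrt d$ tends to a positive limit also
remains open, since the additive constant in Theorem \ref{thm:main} is then of the
same order as the main term.

\end{document}
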